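\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\newcommand{\inst}[1]{\langle #1\rangle}
\newcommand{\rad}{\mathit{rad}}

\begin{document}

\title{\Large\bf Linear Tabulated Resolution for Arbitrary Positive Programs,
with an Exact Termination Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear tabulated resolution breaks infinite loops while keeping the
stack-based search of Prolog. The termination, soundness and completeness
theorems of Shen, Yuan, You and Zhou assume the bounded-term-size property.
Non-linear resolutions that abstract subgoals terminate on more programs, but
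their termination depends on the computation rule and on the chosen abstraction.

In this paper, we present a linear tabulated resolution for positive logic
programs without cuts, called TR-resolution. It has three features.
(1) It is sound and complete with no bound on term size: every returned answer
is an SLD answer, and every SLD answer is an instance of a returned one.
(2) It terminates if and only if the program has a term model that is
first-order definable from equality and agrees with the least model on the top
goal. Termination is therefore invariant under logical equivalence of programs.
(3) It terminates whenever the goal has a finite SLD-tree or a finite complete
OLDT- or SLG-style evaluation, under any computation rule and any subgoal
abstraction. It also terminates whenever the subsumption check on resultants
makes the left-most SLD-tree finite, and on some goals for which none of these
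methods does.
\end{abstract}

\section{Introduction}

Prolog may run forever on a goal that has finitely many answers, and it may miss
some of them while doing so. There are two classical remedies. Loop checking
prunes a derivation when a goal resembles an earlier one \cite{BAK91}. Tabling
records the answers of subgoals and reuses them, as in OLDT-resolution
\cite{TS86} and SLG-resolution \cite{CW96}.

OLDT- and SLG-resolution suspend goals and resume them later. Shen, Yuan, You
and Zhou \cite{SYYZ} call a tabulated resolution {\em linear} if each step
either extends the current derivation, using a program clause or a tabled
answer, or backtracks. Such a resolution needs only a stack and the tables.
Their main result (Theorems 4.1 and 4.3 of \cite{SYYZ}) states that their linear
TP-resolution terminates with the answers of SLD-resolution on positive
programs with the bounded-term-size property. Later work made linear tabling
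faster \cite{GG01,ZSS08} and extended it to negation \cite{SLT,SLTNF}, still
relying on bounded term size for termination.

More is known for non-linear resolutions. Tamaki and Sato \cite{TS86} give a
search strategy that is complete for all positive programs, and they keep the
number of tables finite by replacing deep subterms of subgoals with variables.
Riguzzi and Swift \cite{RS14} prove that SLG-resolution with such subgoal
abstraction terminates on strongly bounded term-size programs. This is the
strongest general termination theorem for complete tabling that we know. The
radial restraint of Grosof and Swift \cite{GS13} abstracts answers as well. It
always terminates, but may leave answers undefined. In each case the outcome
depends on choices that have no logical meaning, such as the order of subgoals.

Our objective is to remove the bounded-term-size assumption from the theorem of
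\cite{SYYZ} and to make termination independent of these choices. We define
{\em TR-resolution} (TR for Tabling with Re-selection) and prove the following
for every positive program and top goal.
\begin{enumerate}
\item TR-resolution terminates if and only if some first-order definable term
model of the program agrees with the least model on the top goal
(Theorem \ref{term}).
\item It is sound and complete, whether or not it terminates
(Theorem \ref{soco}).
\item It terminates whenever there is a finite tabled evaluation, in a sense
that covers the terminating complete runs of the non-linear methods above
(Theorem \ref{tabling}). The same holds for subsumption loop checking under the
left-most rule (Theorem \ref{loopcheck}). It terminates strictly more often than
all of these together (Theorem \ref{strict}).
\end{enumerate}

The main idea is as follows. Evaluation proceeds in stages $k=1,2,\ldots$.
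Stage $k$ abstracts subgoals and answers at depth $k$, in a way that preserves
equalities between subterms. A subgoal resolved against an approximate answer
stays in the goal, and it is selected again if later bindings change its
abstraction. These two devices make stage $k$ at least as precise as every
model that can be described by atoms of depth $k$.

\begin{remark}
{\em
Several ingredients come from earlier work. Depth abstraction of answers is due
to Sato and Tamaki \cite{ST84}, and abstracted answers are kept apart from true
ones in \cite{GS13}. Our rounds follow Dietrich \cite{Di87} and the lazy
strategy of Zhou, Sato and Shen \cite{ZSS08}. Running a subgoal again to gain
precision appears in generalized propagation \cite{LW93} and in reexecution
\cite{LV95}. Best abstractions \cite{CC79} and completeness through a growing
sequence of finite languages \cite{JM06} are known from program analysis.
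Models definable from equality are studied in automated model building
\cite{CZ91,CP00} and, as elementary invariants, in verification \cite{KMF21}.
They can be found by enumerating formulas (cf.\ \cite{CP00}). Our contribution
is to show that their existence is exactly the termination condition of a linear
tabulated resolution, which enumerates no formulas and solves no disequations,
and that this condition covers the earlier methods listed above.
}
\end{remark}

Section 2 gives an example, and Section 3 defines TR-resolution. Section 4.1
proves its termination condition, soundness and completeness. Section 4.2
compares it with tabling and loop checking.

We follow the terminology of \cite{Ld87}. A program is a finite set of definite
clauses. Given a top goal $G_0=\leftarrow A_1,\ldots,A_m$ with variables
$\vec Y$, we add to the program $P$ the clause
\[ C_0:\quad ans(\vec Y)\leftarrow A_1,\ldots,A_m, \]
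where $ans$ is a new predicate. We put $Q=ans(\vec Y)$ and identify an answer
substitution $\theta$ with the atom $Q\theta$. We work in any fixed finite
language containing these symbols, with infinitely many variables.

Instances need not be ground. We write $A\preceq B$ if $B$ is an instance of
$A$, and $\inst A$ for the set of instances of $A$. The latter notation is also
used for tuples of terms and for sets of atoms. If $A$ and $B$ have a common
instance, $A\sqcup B$ is a most general one, so that
$\inst{A\sqcup B}=\inst A\cap\inst B$. A program has the
{\em bounded-term-size} property if, for each top goal, the selected subgoals of
the left-most SLD-tree and their computed answers have bounded size.

\section{An Illustrative Example}

Consider the following program.
\begin{tabbing}
\hspace{.2in} $P_1$: \= $p(X,X,a,f(Z)).$ \`$C_{p_1}$\\
\> $p(X,Y,f(U),f(V))\leftarrow p(X,Y,U,V).$ \`$C_{p_2}$\\[.05in]
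\> $r(X,Y,X,Y).$ \`$C_{r_1}$\\
\> $r(X,Y,U,V)\leftarrow r(f(X),f(Y),U,V).$ \`$C_{r_2}$
\end{tabbing}
Its atomic consequences are $p(t,t,f^n(a),f^{n+1}(s))$ and
$r(s,t,f^n(s),f^n(t))$, for all terms $s,t$ and all $n\ge0$. Let
\[ G_0=\leftarrow p(X,Y,U,V),\,r(X,Y,U,V). \]
This goal has no answer. The first subgoal forces $X=Y$, the second then forces
$U=V$, and the first forbids $U=V$. Each subgoal has infinitely many answers, so
ordinary tabling runs forever whichever one it selects.

In stage 1, TR-resolution stores two entries for $p(X,Y,U,V)$. One is the exact
answer $p(X,X,a,f(Z))$. The other is $E=p(X,X,f(U),f(V))$, which approximates
all deeper answers. Using $E$ gives the following branch.
\begin{tabbing}
\hspace{.2in} \= $N_1$: $\leftarrow p(X,Y,U,V),\,r(X,Y,U,V)$\\
\> $N_2$: $\leftarrow p(X,X,f(U),f(V))^E,\,r(X,X,f(U),f(V))$ \`using $E$\\
\> $N_3$: $\leftarrow p(f(U),f(U),f(U),f(U))^E$
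\`using the answer from $C_{r_1}$
\end{tabbing}
At $N_2$ the first subgoal is kept, with $E$ as a tag. It is skipped because its
abstraction is still $E$. Had it been deleted, $N_3$ would yield a spurious
answer, and the same would happen at every depth of abstraction. At $N_3$ its
abstraction is no longer $E$, so it is selected again. Its new table stays empty
and the branch fails. All other branches fail too, and TR-resolution stops after
stage 1 (see Theorem \ref{strict}).

\section{TR-Resolution}

We first define the abstraction and the tables, and then the control strategy
and the algorithm. All predicates are tabled.

\subsection{Abstraction and Tables}

By a subterm of an atom we mean a subterm of one of its arguments. The
arguments occur at depth 1, their arguments at depth 2, and so on.

\begin{definition}
\label{abs}
{\em
The {\em level} of a subterm of an atom $A$ is the least depth at which it
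occurs in $A$. The {\em radius} $\rad(A)$ is the greatest level of a
non-variable subterm, or 0 if there is none. For $k\ge1$, define a map $h$ on the
subterms $t$ of $A$ as follows.
\begin{enumerate}
\item If $t$ is a variable, $h(t)=t$.
\item If $t=f(t_1,\ldots,t_n)$, $n\ge0$, has level at most $k$, then
$h(t)=f(h(t_1),\ldots,h(t_n))$.
\item Otherwise $h(t)$ is a new variable $Z_t$, one for each such term $t$.
\end{enumerate}
The {\em abstraction} $\alpha_k(A)$ results from applying $h$ to the arguments
of $A$.
}
\end{definition}

\begin{example}
{\em
Up to renaming, $\alpha_1$ maps $q(f(a),g(a),f(b))$ to $q(f(U),g(U),f(V))$. It
leaves $q(f(a),a,X)$ unchanged, because here $a$ has level 1.
}
\end{example}

\begin{lemma}
\label{best}
Let $k\ge1$.
\begin{enumerate}
\item[(1)] $\alpha_k(A)\preceq A$ and $\rad(\alpha_k(A))\le k$. If
$\rad(A)\le k$, then $\alpha_k(A)=A$.
\item[(2)] If $\rad(B)\le k$, then $B\preceq A$ if and only if
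$B\preceq\alpha_k(A)$.
\item[(3)] If $A$ and $B$ have radius at most $k$, so does $A\sqcup B$ when it
exists.
\item[(4)] Up to renaming, the number $n_k$ of atoms of radius at most $k$ is
finite.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.}
(1) Replacing each $Z_t$ by $t$ recovers $A$. A non-variable subterm of
$\alpha_k(A)$ is $h(t)$ for some $t$ that occurs in $A$ at depth at most $k$.
All terms above that occurrence have level at most $k$, so $h(t)$ occurs at the
same position of $\alpha_k(A)$. The last claim is immediate.

(2) Sufficiency follows from (1). Conversely, let $A=B\theta$, and put
$X\sigma=h(X\theta)$ for each variable $X$ of $B$. We show by induction that
$s\sigma=h(s\theta)$ for every subterm $s$ of $B$. If $s=f(s_1,\ldots,s_n)$,
then $s$ has level at most $k$ in $B$, so $s\theta$ has level at most $k$ in
$A$. Hence $h(s\theta)=f(h(s_1\theta),\ldots,h(s_n\theta))=s\sigma$. Thus
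$B\sigma=\alpha_k(A)$.

(3) By (2), $\alpha_k(A\sqcup B)$ is a common instance of $A$ and $B$. By (1) it
is then a variant of $A\sqcup B$.

(4) Let $b$ be the greatest arity in the language. An atom of radius at most $k$
has at most $b+\cdots+b^k$ distinct non-variable subterms. The subterms along a
path are distinct, so the depth of the atom is bounded. $\Box$

\begin{definition}
{\em
A {\em table} $TB(A)$ of stage $k$ consists of an index $A$ with $\rad(A)\le k$,
a mark bit, and a list of {\em entries}. An entry is an atom with a flag, $exact$
or $approx$. Variant indices denote the same table. Entries are identified if
their atoms are variants and their flags agree.

The operation $memo(A,H,e)$ stores $\alpha_k(H)$ in $TB(A)$. The flag is $exact$
if $e=exact$ and $\rad(H)\le k$, and $approx$ otherwise. If the entry is new,
it is appended to the list and a global variable $NEW$ is set to 1.
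}
\end{definition}

\subsection{TR-Strategy and TR-Trees}

Every node other than the root is labeled with a goal
\[ \leftarrow L_1,\ldots,L_n,\,memo(A,H,e)\qquad(n\ge0). \]
Only the $L_i$ are called subgoals. A subgoal may carry an atom as a {\em tag}.
Substitutions act on the subgoals and on $H$, but not on $A$ or on tags.

\begin{definition}
{\em
In stage $k$, a subgoal $L$ is {\em settled} if it has a tag that is a variant
of $\alpha_k(L)$. {\em TR-strategy} is depth-first search with chronological
backtracking that selects the left-most unsettled subgoal.
}
\end{definition}

\begin{definition}
\label{steps}
{\em
There are two kinds of steps. Clauses, indices and entries are renamed with new
variables before use.
\begin{enumerate}
\item A {\em clause step} for an index $A$ uses a clause
$H\leftarrow B_1,\ldots,B_n$ such that $A$ and $H$ have an mgu $\theta$. It
yields the goal $\leftarrow(B_1,\ldots,B_n)\theta,\,memo(A,H\theta,exact)$, with
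no tags.
\item A {\em table step} uses an entry $E$ of $TB(\alpha_k(L))$, where $L$ is the
selected subgoal, and applies an mgu of $L$ and $E$ to the goal. If $E$ is exact,
the subgoal is deleted. If $E$ is approximate, the subgoal is kept, its tag
becomes $E$, and the flag $e$ of the goal becomes $approx$.
\end{enumerate}
}
\end{definition}

A clause step serves only to fill a table. The calling goal stays on the stack,
and it continues by table steps when backtracking returns to it.

\begin{definition}[Algorithm 1]
{\em
The {\em TR-tree} of $P\cup\{G_0\}$ has the root $\leftarrow Q$ and is
constructed as follows, starting at point 1 with $k=1$.
\begin{enumerate}
\item (New stage) Delete all tables, create an empty table $TB(Q)$, and goto 2.

\item (New round) Set $NEW=0$ and unmark all tables. Mark $TB(Q)$ and make the
root its {\em owner}. Give the root a new child by the clause step for $Q$ with
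$C_0$, and goto 3 with that child.

\item (Node expansion) Let $N$ be the current node.
\begin{itemize}
\item Case 1: $N$ has no unsettled subgoal. Execute its $memo(A,H,e)$. If this
stores an exact entry in $TB(Q)$, return that entry as an answer unless a variant
has been returned before. Goto 4.
\item Case 2: $N$ has the selected subgoal $L$. Let $B=\alpha_k(L)$. If $TB(B)$
does not exist, create it empty and unmarked. If it is unmarked, mark it and make
$N$ its owner for this round. Then take the first case that applies.
\begin{itemize}
\item Case 2.1: $N$ owns $TB(B)$, and some clause not yet used at $N$ has a head
unifiable with $B$. Make a clause step for $B$ with the first such clause, and
goto 3 with the new child.
\item Case 2.2: Some entry of $TB(B)$ not yet used at $N$ is unifiable with $L$.
Make a table step with the first such entry, and goto 3 with the new child.
\item Case 2.3: Otherwise goto 4.
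\end{itemize}
\end{itemize}

\item (Backtracking) If the parent of $N$ is not the root, goto 3 with the
parent. Otherwise the round is over: goto 2 if $NEW=1$, and goto 5 if $NEW=0$.

\item (Stopping test) If every approximate entry of $TB(Q)$ is an instance of an
exact entry of $TB(Q)$, stop. Otherwise increase $k$ by 1 and goto 1.
\end{enumerate}
The construction of this tree is called {\em TR-resolution}.
}
\end{definition}

The algorithm is linear. It moves only to a new child or back to the parent, and
it keeps no goal outside the current branch. For a function-free program and
goal nothing is abstracted, so there is a single stage of left-most linear
tabling.

For the proofs we attach a clause $C_N$ to each node $N$ other than the root.
Take the last clause step on the branch to $N$, and apply to its clause the mgu
of that step and those of the subsequent table steps. The head of $C_N$ is the
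atom $H$ in $memo(A,H,e)$. Its body consists of the subgoals of $N$ and the
deleted ones. The defining property of an mgu gives two lifting properties.
\begin{enumerate}
\item[(L1)] If $N$ results from a clause step for $A$ with $C$, the instances of
$C_N$ are the instances of $C$ whose head lies in $\inst A$.
\item[(L2)] If $N'$ results from $N$ by a table step with $E$, the instances of
$C_{N'}$ are the instances of $C_N$ whose atom at the selected position lies in
$\inst E$.
\end{enumerate}
In particular $A\preceq H$. By Lemma \ref{best}, every entry of $TB(A)$ is
therefore an instance of $A$ of radius at most $k$.

\section{Characteristics of TR-Resolution}

\subsection{Termination, Soundness and Completeness}

A {\em term model} of $P$ is a set $M$ of atoms, not necessarily ground, that
contains the head of each instance of a clause of $P$ whose body atoms lie in
$M$. Let $M_P$ be the least term model.

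Let $O_P$ be the least set of atoms that is closed under renaming and under the
following rule. If $C=H\leftarrow B_1,\ldots,B_n$ is in $P$, the atoms
$O_1,\ldots,O_n\in O_P$ are renamed apart, and $\theta$ is an mgu of
$(B_1,\ldots,B_n)$ and $(O_1,\ldots,O_n)$, then $H\theta\in O_P$. We say that
$H\theta$ is {\em generated} from $C,O_1,\ldots,O_n$. The following standard
result is the only one that we import.

\begin{fact}[\cite{Cl79,FLPM89}]
\label{ssem}
$M_P=\inst{O_P}=\{A: P\models\forall A\}$. For distinct variables $\vec X$, the
atoms $p(\vec X)\theta$, where $\theta$ is an SLD-computed answer for
$\leftarrow p(\vec X)$, are up to renaming the members of $O_P$ with predicate
$p$.
\end{fact}

Thus the SLD answers to $G_0$ are the members of $O_P$ with predicate $ans$.

The {\em term algebra} is the structure whose domain is the set of all terms,
ground or not, with function symbols interpreted freely. A set of atoms is
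{\em definable} if, for each predicate, its set of argument tuples is defined in
this structure by a first-order formula without parameters whose only relation
symbol is equality.

\begin{definition}
{\em
A term model $M$ of $P$ is {\em faithful} to $G_0$ if
$M\cap\inst Q=M_P\cap\inst Q$.
}
\end{definition}

A faithful model may contain false atoms of any predicate other than $ans$.

\begin{theorem}[Termination]
\label{term}
Let $P$ be a positive program and $G_0$ a top goal. Algorithm 1 terminates if and
only if $P$ has a definable term model that is faithful to $G_0$.
\end{theorem}

The proof needs five lemmas. A stage does not depend on earlier tables, so we may
speak of stage $k$ even if the algorithm stops before reaching it.

\begin{lemma}
\label{finite}
Every stage is finite.
\end{lemma}

\noindent{\bf Proof.}
Stage $k$ has at most $n_k$ tables, each with at most $2n_k$ entries. Every round
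but the last adds an entry, so there are finitely many rounds. In a round each
node has finitely many children, so it suffices to bound the length of a branch.
The clause steps on a branch are made by owners of distinct tables. Hence there
are at most $n_k$ of them.

Between clause steps, consider a subgoal $L$ that is selected while it has a tag
$E$. We have $E\preceq L$, so $E\preceq\alpha_k(L)$ by Lemma \ref{best}(2). These
two atoms are not variants, since $L$ is unsettled. A table step either deletes
$L$ or gives it a tag $E'$ with $\alpha_k(L)\preceq E'$. The successive tags of a
subgoal thus become strictly more specific, and each subgoal takes part in at most
$n_k+1$ table steps on the branch. $\Box$

\medskip
Call a table {\em active} if it is marked in the last round of its stage. No
entry is added in that round, so the round has the following properties.
\begin{itemize}
\item The owner of an active table makes every possible clause step for its
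index.
\item If a node other than the root selects $L$, then $TB(\alpha_k(L))$ is
active, and the node makes a table step with every final entry of that table that
is unifiable with $L$.
\end{itemize}
The table $TB(Q)$ is always active.

\begin{lemma}
\label{exact}
(1) Every exact entry of a table $TB(A)$ is $A\sqcup O$ for some $O\in O_P$.

(2) For each $O\in O_P$ there is a number $k_O$ such that, at the end of any stage
$k\ge k_O$, every active table $TB(A)$ with $\inst A\cap\inst O\neq\emptyset$ has
the exact entry $A\sqcup O$. In a stage without approximate entries, this
conclusion holds for all $O\in O_P$.
\end{lemma}

\noindent{\bf Proof.}
Consider a path to a node $N$ that consists of a clause step for $A$, with a
clause $C$ having $n$ body atoms, followed by $i$ table steps with exact entries.
No tags arise, so the $j$-th table step selects the $j$-th body atom. Suppose it
uses an entry $B_j\sqcup O_j$ of $TB(B_j)$, where $O_j\in O_P$. The selected
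subgoal is already an instance of $B_j$. So (L1) and (L2) give:
\begin{quote}
$(*)$ The instances of $C_N$ are the instances of $C$ whose head lies in
$\inst A$ and whose $j$-th body atom lies in $\inst{O_j}$ for all $j\le i$.
\end{quote}
If $i=n$, the heads of these instances form the set $\inst A\cap\inst O$, where
$O$ is generated from $C,O_1,\ldots,O_n$. The head of $C_N$ is then $A\sqcup O$.

An exact entry is stored only at the end of a path with $i=n$ that uses exact
entries alone, and it is the head of $C_N$. So (1) follows by induction on the
order in which entries are stored.

For (2) we use induction on the generation of $O$ from $C,O_1,\ldots,O_n$. Put
$k_O=\max(1,\rad(O),k_{O_1},\ldots,k_{O_n})$. Since
$\inst A\cap\inst O\ne\emptyset$, some instance $C'$ of $C$ has its head in
$\inst A$ and its $j$-th body atom in $\inst{O_j}$ for every $j$. In the last
round, start with the clause step for $A$ with $C$, and suppose we have followed
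$j-1$ table steps as above. By $(*)$, the $j$-th body atom of $C'$ is an instance
of the selected subgoal, hence of its abstraction $B_j$. It is also an instance
of $O_j$. By the induction hypothesis $TB(B_j)$ has the exact entry
$B_j\sqcup O_j$, and this entry is unifiable with the subgoal. So the path
continues.

After $n$ steps, $memo(A,A\sqcup O,exact)$ is executed. If $k\ge k_O$, the entry
is exact by Lemma \ref{best}(3). The same induction applies to a stage without
approximate entries, where the entry is exact by assumption. $\Box$

\medskip
The next two lemmas bound the tables from both sides.

\begin{lemma}
\label{cover}
At the end of stage $k$, let $M_k$ be the set of atoms $B$ such that every active
table $TB(A)$ with $A\preceq B$ has an entry $E\preceq B$. Then $M_k$ is a
definable term model of $P$.
\end{lemma}

\noindent{\bf Proof.}
Each set $\inst A$ is defined by an existentially quantified conjunction of
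equations, and $M_k$ is a finite Boolean combination of such sets.

Let $C'$ be an instance of a clause $C$, with head $H'$ and all body atoms in
$M_k$. Let $TB(A)$ be active with $A\preceq H'$. In the last round we follow a
path of nodes $N$ such that $C'$ is an instance of $C_N$. By (L1), the clause step
for $A$ with $C$ gives the first one. Suppose $N$ selects $L$, and let $B'$ be the
corresponding atom of $C'$. Then $\alpha_k(L)\preceq B'$, the table
$TB(\alpha_k(L))$ is active, and $B'\in M_k$. So that table has an entry
$E\preceq B'$. By (L2), the table step with $E$ continues the path.

By Lemma \ref{finite} the path ends, necessarily in Case 1. There $memo(A,H,e)$ is
executed with $H\preceq H'$. Hence $TB(A)$ has the entry
$\alpha_k(H)\preceq H'$. This proves $H'\in M_k$. $\Box$

\medskip
Call a set $M$ of atoms {\em $k$-invariant} if it is closed under renaming and,
for all atoms $A$, we have $A\in M$ if and only if $\alpha_k(A)\in M$.

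\begin{lemma}
\label{precise}
Every entry stored in stage $k$ belongs to every $k$-invariant term model of $P$.
\end{lemma}

\noindent{\bf Proof.}
Let $M$ be such a model. We use induction on the order in which entries are
stored. Suppose $\alpha_k(H)$ is stored at $N$, and let $B$ be a body atom of
$C_N$. If $B$ was deleted, it is an instance of an exact entry. Then
$B\in M_P\subseteq M$ by Lemma \ref{exact}(1) and Fact \ref{ssem}. Otherwise $B$
is settled, so $\alpha_k(B)$ is a variant of an earlier entry. Then
$\alpha_k(B)\in M$, and $B\in M$ by invariance. Since $M$ is a model, $H\in M$.
By invariance again, $\alpha_k(H)\in M$. $\Box$

\medskip
This is where re-selection is needed. The model $M$ need not be closed under
instantiation, so it would not be enough to know that $B$ is an instance of an
earlier entry.

The last lemma rests on quantifier elimination for term algebras
\cite{Ku87,Ma88}. We include the argument for the structure used here.

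\begin{lemma}
\label{qe}
For every definable set $M$ there is $k_0\ge1$ such that $M$ is $k$-invariant for
all $k\ge k_0$.
\end{lemma}

\noindent{\bf Proof.}
It suffices to show that every definable relation is a finite Boolean combination
of sets $\inst{\vec t\,}$. For then $M$ is a Boolean combination of finitely many
sets $\inst B$, and by Lemma \ref{best}(2) any $k_0\ge1$ that bounds the radii of
these $B$ will do.

We use induction on formulas. The solutions of an equation in the variables
$\vec x$ form the empty set or the set $\inst{\vec x\mu}$, where $\mu$ is an mgu.
Connectives are immediate, so only projection remains. An intersection of sets
$\inst{\vec t\,}$ is empty or again such a set. Hence every Boolean combination
is a finite union of sets
\[ D=\inst{\vec t\,}\setminus
\bigl(\inst{\vec t\tau_1}\cup\cdots\cup\inst{\vec t\tau_m}\bigr). \]
Let $\vec s$ be $\vec t$ without its last component. Let $\vec U$ list the
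variables of $\vec s$, and $\vec V$ the other variables of $\vec t$. Call $i$
{\em essential} if $\vec V\tau_i$ is a list of distinct variables, none of which
occurs in $\vec U\tau_i$. We claim that the projection of $D$ is
\[ \inst{\vec s\,}\setminus\bigcup_{i\ \mathrm{essential}}\inst{\vec s\tau_i}. \]

Let $\vec w\in\inst{\vec s\,}$. First suppose $\vec w=\vec s\tau_i\rho$ with $i$
essential, and let $\vec t\sigma$ be any extension of $\vec w$. Then
$\vec U\sigma=\vec U\tau_i\rho$. We can redefine $\rho$ on the variables
$\vec V\tau_i$ so that also $\vec V\sigma=\vec V\tau_i\rho$. So no extension of
$\vec w$ lies in $D$.

Now suppose there is no such essential $i$. Choose $\sigma$ with
$\vec s\sigma=\vec w$ that maps $\vec V$ to distinct variables not occurring in
$\vec w$. If $\vec t\sigma=\vec t\tau_i\rho$, then $\vec V\tau_i\rho$ is a list of
distinct variables not occurring in $\vec U\tau_i\rho$. This makes $i$ essential,
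and $\vec w=\vec s\tau_i\rho$, a contradiction. So $\vec t\sigma\in D$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{term}.}
$(\Longrightarrow)$ Suppose the algorithm stops after stage $k$. By Lemma
\ref{cover}, $M_k$ is a definable term model. An atom in $M_k\cap\inst Q$ is an
instance of an entry of $TB(Q)$. By the stopping test it is an instance of an
exact entry, so it lies in $M_P$ by Lemma \ref{exact}(1). As $M_P\subseteq M_k$,
the model $M_k$ is faithful.

$(\Longleftarrow)$ Let $M$ be a faithful definable term model, and take $k_0$ from
Lemma \ref{qe}. Up to renaming, $M_P\cap\inst Q$ contains finitely many atoms of
radius at most $k_0$. By Fact \ref{ssem} they are all instances of members of a
finite set $S\subseteq O_P\cap\inst Q$. Let $k$ be the maximum of $k_0$ and the
numbers $k_O$ with $O\in S$.

Let $E$ be any entry of $TB(Q)$ at the end of stage $k$. Since $M$ is
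$k$-invariant, Lemma \ref{precise} gives $E\in M$. Since $M$ is also
$k_0$-invariant, $\alpha_{k_0}(E)\in M$. By faithfulness,
$\alpha_{k_0}(E)\in M_P\cap\inst Q$. Hence
$O\preceq\alpha_{k_0}(E)\preceq E$ for some $O\in S$. By Lemma \ref{exact}(2),
$O=Q\sqcup O$ is an exact entry of $TB(Q)$. So the stopping test succeeds after
stage $k$ at the latest, and Lemma \ref{finite} gives termination. $\Box$

\begin{theorem}[Soundness and Completeness]
\label{soco}
Let $P$ be any positive program and $G_0$ a top goal. Up to renaming, every answer
returned by Algorithm 1 is an SLD answer to $G_0$. Every SLD answer to $G_0$ is an
instance of an answer returned after finitely many steps.
\end{theorem}

\noindent{\bf Proof.}
(Soundness) By Lemma \ref{exact}(1), a returned answer is $Q\sqcup O$ for some
$O\in O_P$. It is a variant of $O$, because the arguments of $Q$ are distinct
variables.

(Completeness) Let $O\in O_P\cap\inst Q$. If the algorithm does not terminate, it
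completes stage $k_O$ by Lemma \ref{finite}. By Lemma \ref{exact}(2) it has then
returned a variant of $O$. If it stops after stage $k$, then
$O\in M_P\subseteq M_k$ by Lemma \ref{cover}. So $O$ is an instance of an entry of
$TB(Q)$, and hence of an exact one, which has been returned. $\Box$

\begin{corollary}
\label{decl}
(1) If two positive programs are logically equivalent, Algorithm 1 terminates on
the same top goals for both. In particular, the order of clauses and of body atoms
does not affect termination.

(2) Algorithm 1 terminates on all top goals for $P$ if and only if
$M_P=\inst S$ for some finite set $S$. This includes all programs with the
bounded-term-size property.
\end{corollary}

\noindent{\bf Proof.}
(1) In a common language the two programs have the same term models.

(2) If $M_P=\inst S$ with $S$ finite, then $M_P$ is definable, and it remains so
when a clause $C_0$ is added. It is trivially faithful. For the converse, apply
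Theorem \ref{soco} to the most general goal $\leftarrow p(\vec X)$ of each
predicate. Under the bounded-term-size property each of these goals has finitely
many answers up to renaming, so $O_P$ is finite up to renaming. $\Box$

\medskip
By (2), if any sound and complete procedure terminates on all goals for $P$, then
so does Algorithm 1.

When it stops, Algorithm 1 may omit SLD answers that are instances of returned
ones. A stricter test gives the literal equality of answer sets stated in
\cite{SYYZ}.

\begin{corollary}
Change point 5 so that the algorithm stops only if no table has an approximate
entry. Then, for every positive program, the returned answers are exactly the SLD
answers up to renaming. This version terminates on programs with the
bounded-term-size property.
\end{corollary}

\noindent{\bf Proof.}
Soundness and the non-terminating case are as in Theorem \ref{soco}. The
terminating case is the last sentence of Lemma \ref{exact}. Under the
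bounded-term-size property, let $k$ bound the radii of the members of $O_P$. The
first approximate entry of stage $k$ would be stored at the end of a path using
exact entries only. By $(*)$ the head there is some $A\sqcup O$, which has radius
at most $k$ by Lemma \ref{best}(3). It would thus be stored as exact, a
contradiction. $\Box$

\begin{remark}
{\em
We have not used the theorems of \cite{SYYZ}. As printed in the arXiv version,
Algorithm 2 of that paper needs a small repair, because an inner iteration clears
the flag $NEW$ on which an outer iteration relies. For example, append the clauses
$q(X,Y)\leftarrow s$ and $s\leftarrow s$ to its program $P_3$. The iteration at $s$
leaves $NEW=0$, so $p(X,Y)$ is never iterated and the answer $p(a,c)$ is lost. In
our algorithm only the root clears $NEW$.
}
\end{remark}

\subsection{Comparison with Tabling and Loop Checking}

To treat many tabling methods at once, we describe what a finished run leaves
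behind and ignore how it was scheduled.

\begin{definition}
\label{eval}
{\em
A {\em finite tabled evaluation} of $G_0$ consists of a finite set $\mathcal C$ of
atoms containing $Q$ and, for each $A\in\mathcal C$, a finite set $T_A$ of atoms
and a finite tree of clauses with root $A\leftarrow A$. We require
$T_Q\subseteq M_P$. Each node in the tree of $A$ must be of one of three kinds.
\begin{enumerate}
\item A {\em clause node} has a selected body atom. Its children are all its
resolvents on that atom with clauses of $P$.
\item A {\em lookup node} is not the root and has a selected body atom that is an
instance of a chosen $A'\in\mathcal C$. Its children are all its resolvents on that
atom with members of $T_{A'}$.
\item An {\em answer node} is a leaf whose head lies in $\inst{T_A}$.
\end{enumerate}
}
\end{definition}

A finite SLD-tree under any computation rule is the case without lookup nodes. A
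terminating OLDT or SLG run, written with one tree per table, also has this form.
The definition allows any computation rule and any choice of tabled predicates.
The choice of $A'$ allows call subsumption and any subgoal abstraction, as in
\cite{TS86,RS14}. Answer nodes allow early completion and the discarding of
subsumed answers. Only $T_Q$ has to be correct, so runs with radial restraint
\cite{GS13} are covered when they leave no answer to the top goal undefined.

\begin{theorem}
\label{tabling}
If $G_0$ has a finite tabled evaluation, then Algorithm 1 terminates.
\end{theorem}

\noindent{\bf Proof.}
For a set $I$ of atoms, let $\Phi(I)$ be the set of heads of those instances of
clauses of $P$ whose body atoms lie in $I$. Put
\begin{align*}
I_0&=\{B: B\in\inst{T_A}\text{ for every }A\in\mathcal C
      \text{ with }A\preceq B\},\\
I_{j+1}&=I_0\cap\Phi(I_j).
\end{align*}
These sets are definable, and they decrease because $\Phi$ is monotone. Let leaves
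have height 0. We claim:
\begin{quote}
$(**)$ If a node of height $h$ in the tree of $A$ has an instance with head $H$ and
all body atoms in $I_{h+1}$, then $H\in\inst{T_A}$.
\end{quote}
We use induction on $h$. The claim is clear for answer nodes. Otherwise let $B$ be
the selected atom in the given instance. At a clause node, $B\in\Phi(I_h)$. At a
lookup node, $B\in I_0\cap\inst{A'}\subseteq\inst{T_{A'}}$. In both cases lifting
gives a child that has an instance with head $H$ and all body atoms in $I_h$. That
child has smaller height, so the induction hypothesis applies.

Let $d$ exceed the heights of all the trees. Suppose $H\in\Phi(I_d)$ and
$A\preceq H$ with $A\in\mathcal C$. If the root $A\leftarrow A$ is an answer node,
then $H\in\inst{T_A}$. Otherwise it is a clause node, and one of its children has
an instance with head $H$ and all body atoms in $I_d$. Then $(**)$ gives
$H\in\inst{T_A}$. Thus $\Phi(I_d)\subseteq I_0$, and so
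$\Phi(I_d)=I_{d+1}\subseteq I_d$.

Hence $I_d$ is a definable term model. It is faithful, since
$I_d\cap\inst Q\subseteq\inst{T_Q}\subseteq M_P$. Now apply Theorem \ref{term}.
$\Box$

\medskip
Loop checks compare whole goals, so they need a separate argument. Write an
SLD-tree as a tree of resultants $H\leftarrow\beta$ with root $Q\leftarrow Q$. Say
that $H\leftarrow\beta$ {\em subsumes} $H'\leftarrow\beta'$ if, for some $\theta$,
$H\theta=H'$ and $\beta\theta$ is a subsequence of $\beta'$. The
{\em subsumption check} deletes each node that is subsumed by a proper ancestor,
together with its descendants. This is the list version of the resultant-based
check of \cite{BAK91}. It prunes at least as much as the corresponding checks based
on variants or on equality of lists.

\begin{theorem}
\label{loopcheck}
If the subsumption check makes the left-most SLD-tree of $G_0$ finite, then
Algorithm 1 terminates.
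\end{theorem}

\noindent{\bf Proof.}
Let $\mathcal R$ be the finite set of remaining nodes. Call a resultant
{\em covered} if a member of $\mathcal R$ subsumes it. Every left-most resolvent of
a member of $\mathcal R$ is covered, and so is everything subsumed by a covered
resultant. Let $M$ be the set of atoms $A$ such that, for every instance
$H\leftarrow A,\beta$ of a member of $\mathcal R$, the resultant
$H\leftarrow\beta$ is covered. For bodies of a fixed length, being covered is a
finite disjunction of existentially quantified conjunctions of equations. So $M$ is
definable.

Suppose $A\in M$ and $H\leftarrow A,\gamma$ is covered. We show that
$H\leftarrow\gamma$ is covered. Some member of $\mathcal R$ has an instance
$H\leftarrow\delta$ with $\delta$ a subsequence of $(A,\gamma)$. If $\delta$ is a
subsequence of $\gamma$, we are done. Otherwise $\delta=(A,\beta)$ with $\beta$ a
subsequence of $\gamma$, and the definition of $M$ applies.

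Now let $A\leftarrow B_1,\ldots,B_n$ be an instance of a clause with all
$B_i\in M$, and let $H\leftarrow A,\beta$ be an instance of a member of
$\mathcal R$. Then $H\leftarrow B_1,\ldots,B_n,\beta$ is an instance of a left-most
resolvent of that member, so it is covered. Removing $B_1,\ldots,B_n$ in turn shows
that $H\leftarrow\beta$ is covered. Hence $A\in M$, and $M$ is a term model.

Finally, let $A\in M\cap\inst Q$. Since $A\leftarrow A$ is an instance of the root,
the resultant with head $A$ and empty body is covered. So $A$ is an instance of an
SLD answer. Thus $M$ is faithful, and Theorem \ref{term} applies. $\Box$

\medskip
The example of Section 2 lies outside both classes.

\begin{theorem}
\label{strict}
For the program $P_1$ and the goal $G_0$ of Section 2, Algorithm 1 stops after
stage 1. However, $G_0$ has no finite tabled evaluation, and the subsumption check
leaves its SLD-tree infinite under every computation rule.
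\end{theorem}

\noindent{\bf Proof.}
Interpret $p(x,y,u,v)$ by $x=y\wedge u\ne v$, interpret $r(x,y,u,v)$ by
$x=y\rightarrow u=v$, and let $ans$ be empty. This is a term model. It is a Boolean
combination of sets $\inst B$ with $\rad(B)=0$, so it is 1-invariant. By Lemma
\ref{precise}, $TB(Q)$ stays empty in stage 1, and the algorithm stops.

Consider the bodies
\[ \beta_{ij}=p(X,Y,U,V),\ r(f^i(X),f^i(Y),f^j(U),f^j(V)). \]
Up to renaming, resolving $\beta_{ij}$ with $C_{p_2}$ gives $\beta_{i,j+1}$, and
resolving it with $C_{r_2}$ gives $\beta_{i+1,j}$. So every SLD-tree has an
infinite branch of such bodies. No node on it subsumes a later one, because
matching the $p$-atoms fixes $X,Y,U,V$, after which the $r$-atoms differ. The root
subsumes none of them, since $ans$ occurs in no $\beta_{ij}$.

Now suppose there is a finite tabled evaluation. Call the atoms of $M_{P_1}$ true.
In the proof of Theorem \ref{tabling}, all true atoms lie in $I_d\subseteq I_0$. No
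instance of $Q$ is true. So the tree of $Q$ has no answer node, and by $(**)$ none
of its nodes has an instance whose body atoms are all true. Since the tree is
finite, the branch above reaches a lookup node with some body $\beta_{ij}$. Let
$T_{A'}$ be the set it uses. Every true instance of the selected atom lies in
$I_0\cap\inst{A'}$, so it is an instance of some $E\in T_{A'}$.

Let $D$ bound the depth of the atoms in $T_{A'}$, let $n>D+i+j$, and write $[s]$
for $f^s(a)$. Suppose $E\in T_{A'}$ has an instance with arguments
$[s_1],\ldots,[s_4]$, where the $s_l$ are positive multiples of $n$. Then the
$l$-th argument of $E$ is $f^{m_l}(Z_l)$, with $m_l\le D$ and $Z_l$ a variable.
Moreover, $Z_l\ne Z_{l'}$ whenever $s_l\ne s_{l'}$. So an argument that differs
from the other three can be replaced by any $[s]$ with $s\ge n$, and the result is
still an instance of $E$. We distinguish two cases.
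\begin{enumerate}
\item The $p$-atom is selected. Its instance $p([n],[n],[2n],[3n])$ is true, so
some $E$ has the instance $p([n],[n],[2n],[2n])$. The resolvent with $E$ then has
an instance with the true body $r([n+i],[n+i],[2n+j],[2n+j])$.
\item The $r$-atom is selected. Its instance $r([n],[2n],[3n],[4n])$ is true, so
some $E$ has the instance $r([n],[n],[3n],[4n])$. The resolvent with $E$ then has
an instance with the true body $p([n-i],[n-i],[3n-j],[4n-j])$.
\end{enumerate}
Both cases give a contradiction. $\Box$

\medskip
Failure of a goal can also be proved by searching for a finite model
\cite{BVWD}. That method and TR-resolution are incomparable. In a finite model of
$P_1$, the terms $f^n(a)$ and $f^{n'}(a)$ have the same value $u$ for some $n<n'$.
Then $p(u,u,u,u)$ and $r(u,u,u,u)$ both hold, so no finite model shows that $G_0$
fails. The following known example (cf.\ \cite{BVWD,KMF21}) goes the other way.

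\begin{example}
\label{even}
{\em
Let $P_2$ consist of $even(a)$ and $even(f(f(X)))\leftarrow even(X)$, and let
$G_0=\leftarrow even(X),even(f(X))$. A two-element model shows that $G_0$ has no
answer. But $even(f^{2k}(a))$ and $even(f^{2k+1}(a))$ have the same image under
$\alpha_k$, up to renaming. By Lemma \ref{qe}, every definable term model contains
both atoms for large $k$. So none is faithful, and Algorithm 1 does not terminate.
}
\end{example}

\section{Conclusions and Further Work}

For positive programs, linear tabulated resolution does not need the
bounded-term-size assumption. TR-resolution has the following properties.
\begin{enumerate}
\item It is sound and complete for every program and top goal.
\item It terminates exactly when a faithful definable term model exists, a
condition that depends only on the logical content of the program.
\item It terminates strictly more often than all finite tabled evaluations and the
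left-most subsumption check together.
\end{enumerate}

It also has limitations, which suggest further work.
\begin{enumerate}
\item We treat neither cuts, which \cite{SYYZ} supports, nor negation, which
\cite{SLT,SLTNF,RS14,GS13} support.
\item Our comparisons concern termination and not running time. The number $n_k$
can grow doubly exponentially in $k$, and each stage starts with empty tables. We
have not implemented the algorithm.
\item Since atomic consequence is undecidable, no sound and complete procedure
terminates on every goal with finitely many answers. Example \ref{even} suggests
refining the abstraction by the values of subterms in a finite algebra.
\end{enumerate}

\end{document}
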